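# The Price of Ill-Conditioning in Sparse Covariance Matrix Sensing from Quadratic Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—Covariance matrix sensing estimates a covariance matrix from the energies of projections of a data stream. Existing guarantees control the absolute error, but any task that inverts the estimate needs a small relative error. The two are comparable only when the condition number is bounded. This paper determines how many measurements are needed without that assumption. Consider a $d\times d$ covariance matrix with $s$ nonzero entries and eigenvalues in $[1,\kappa]$. Each measurement averages $n$ Gaussian snapshots, and the sensing vectors may be chosen adaptively. We prove that the minimax number of measurements for relative Frobenius error $\varepsilon$ is of order**

$$\frac{s\log\kappa}{\log(1+n/d)}+s+\frac{sd^2}{n\varepsilon^2}.$$

**The first term is tight up to absolute constants for every $n$ and every $3d\le s\le d^2$. The remaining terms, which do not involve $\kappa$, are tight up to a factor $\log^2 d$. Adaptivity is essential: a scheme with $Q$ stages needs a number of snapshots that grows at least like $\kappa^{1/Q}$. The upper bound comes from a posterior sampling scheme that descends a log-determinant potential. The lower bounds rest on a matrix Hardy inequality for the Fisher information of the posterior and on a compression of the measurement record.**

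***Index Terms*—Covariance matrix sensing, quadratic measurements, adaptive sensing, condition number, positive definiteness, sparsity, minimax lower bounds.**

## I. Introduction

Covariance matrices are often estimated in order to be inverted, as in whitening, discriminant analysis and adaptive beamforming. When a device cannot record full data vectors, it can record the energy of the stream along chosen directions. This gives the quadratic measurements [1], [2]

$$y_t=\frac1n\sum_{l=1}^n\left(a_t^\top x_{t,l}\right)^2=a_t^\top\Sigma^*a_t+\eta_t,\qquad t=1,\ldots,m, \tag{1}$$

where $a_t\in\mathbb R^d$ is a sensing vector and the snapshots $x_{t,l}$ have covariance $\Sigma^*$. The case $n=1$ is the one-shot quadratic sketch. Large $n$ describes an energy detector with a long integration time.

The noise $\eta_t$ is proportional to the energy being measured, so a strong component of $\Sigma^*$ hides the weak ones unless $a_t$ nearly cancels it. Yet the weak components dominate the inverse. Full data vectors do not have this difficulty, because the relative error of the sample covariance has the same law for every $\Sigma^*$. This invariance underlies the Reed–Mallett–Brennan rule in array processing [3]. We ask what replaces it when only quadratic measurements are available.

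Recovery of structured covariance matrices from random sketches was established in [2], [4], [5], and noiseless thresholds were studied in [6]. Wang and Zhao [1] combined a non-convex penalty with a log-determinant barrier to obtain a sparse positive definite estimator with an oracle rate. Their analysis assumes additive noise of fixed size and eigenvalues bounded away from zero and infinity. Azizyan, Krishnamurthy and Singh [7] found minimax rates when each snapshot is seen through a random projection, and Pavez and Ortega [8] studied adaptive subsampling of coordinates. The error bounds in these works are absolute. For sparse vectors in additive noise, adaptivity improves the minimax risk by at most a logarithmic factor [9].

Relative error has received more attention in neighboring fields. Recursive preconditioning handles the condition number in private covariance estimation [10], and adaptivity improves quantum state estimation in fidelity [11]. Applied to (1) with $n=1$, recursive preconditioning costs about $d^3\log\kappa$ snapshots, where $\kappa$ bounds the condition number. Counting the digits of $s$ unknown entries suggests only about $s\log\kappa$.

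We show that the correct cost is $sd\log\kappa$. More generally, the cost is $s\log\kappa/\log(1+n/d)$ measurements, as if each measurement were one use of a Gaussian channel with signal-to-noise ratio $n/d$. This cost is additive: once it is paid, further accuracy comes at a rate independent of $\kappa$. Every non-adaptive design needs at least of order $sd\kappa$ snapshots. The dependence on $\kappa$ persists even for a receiver that records $d/4$ linear projections of each snapshot. To our knowledge, these are the first matching bounds for covariance sensing in relative error.

The proofs use several existing ideas. The upper bound uses the tempered posterior inequality of Zhang [12], and it lets an online estimator steer the experiment, as in [13]. Its potential is related to the objectives of robust scatter estimation [14]. The first lower bound belongs to the family of Bayesian Fisher information arguments [15]. The second uses log-determinant projections [16] to encode adaptive queries, in the spirit of [17]. The new steps are a design that extracts a full $\log(1+n/d)$ of information however few directions remain unresolved, and a Hardy inequality that limits the growth of information under every adaptive design.

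## II. Problem Formulation

We write $\|\cdot\|$, $\|\cdot\|_{\mathsf F}$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\|\cdot\|_0$ for the number of nonzero entries. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Assumption 1.** *The snapshots $x_{t,l}$ are independent $\mathcal N(0,\Sigma^*)$ vectors, and $\Sigma^*$ belongs to*

$$\mathcal C=\{\Sigma=\Sigma^\top:\ I\preceq\Sigma\preceq\kappa I,\ \|\Sigma\|_0\le s\}.$$

*The vector $a_t\ne0$ may depend on $y_1,\ldots,y_{t-1}$ and on independent randomness.*

Thus each snapshot enters one measurement. Given the past, $y_t$ has the density $f_v$ of $v\chi_n^2/n$, where $v=a_t^\top\Sigma^*a_t$. We use the loss

$$\mathcal L(\widehat\Sigma,\Sigma^*)=\left\|(\Sigma^*)^{-1/2}\widehat\Sigma(\Sigma^*)^{-1/2}-I\right\|_{\mathsf F}.$$

If $\mathcal L\le\varepsilon<1$, then $(1-\varepsilon)\Sigma^*\preceq\widehat\Sigma\preceq(1+\varepsilon)\Sigma^*$, so $\widehat\Sigma$ is positive definite and has an accurate inverse. When $\mathcal L\le1/2$, its square is equivalent to the Kullback–Leibler (KL) divergence between the two Gaussian laws.

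**Definition 2.** The measurement complexity $m^*$ is the least $m$ for which some scheme with $m$ measurements achieves $\mathcal L\le\varepsilon$ with probability at least $2/3$ for every $\Sigma^*\in\mathcal C$.

Throughout, $L=\log(1+n/d)$.

## III. Sensing Algorithm

The algorithm first finds a whitening matrix and then estimates $\Sigma^*$ in the whitened coordinates. It keeps a matrix $V$ of finished directions, with $V^\top\Sigma^*V\approx I$, and a matrix $U$ of unfinished directions. Set

$$K=\max\{6^4,\ (n/d^2)^{1/26}\}.$$

**Definition 3.** A *frame* is a pair $V\in\mathbb R^{d\times p}$, $U\in\mathbb R^{d\times q}$ with $p+q=d$, $q\ge1$ and $[V,U]$ invertible. For $\Sigma\succ0$, let

$$\sigma_\Sigma(U)=\tfrac1q\operatorname{tr}(U^\top\Sigma U),\qquad S_\Sigma(U)=U^\top\Sigma U-U^\top\Sigma V(V^\top\Sigma V)^{-1}V^\top\Sigma U,$$

$$\Phi_\Sigma(U)=2\log\left(1+\sigma_\Sigma(U)\right)-\tfrac1q\log\det S_\Sigma(U).$$

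A *move* replaces $U$ by $(U+VB)A$, where $\|A\|\le K$, $\|A^{-1}\|\le K$ and $\|B\|_{\mathsf F}^2\le2K^2q$. Terms involving $V$ are absent when $p=0$.

The potential $\Phi_\Sigma$ is smallest when $U^\top\Sigma U=I$ and $V^\top\Sigma U=0$. Since $\Sigma^*$ is unknown, the algorithm descends the potential of a candidate drawn from a tempered posterior. An accurate candidate produces a useful move, and inaccurate candidates can be drawn only a limited number of times.

The algorithm calls a subroutine $\mathsf{Est}(W,\gamma)$, constructed in Lemma 11. It returns an $s$-sparse $\widehat\Sigma$ that, with high probability, satisfies

$$\|W^\top(\widehat\Sigma-\Sigma^*)W\|_{\mathsf F}\le\gamma\operatorname{tr}(W^\top\Sigma^*W)/d. \tag{2}$$

**Algorithm 1: Whitening by Posterior Sampling.**

**Input:** a finite candidate set $\mathcal C_0\subset\mathcal C$ and integers $R,T$.

**Initialize** $V$ as the empty matrix and $w(\Sigma)=1$ for all $\Sigma\in\mathcal C_0$.

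**While** $p<d$, for at most $R$ rounds:

1. Let $U$ be $\kappa^{-1/2}$ times an orthonormal basis of $\operatorname{range}(V)^\perp$.
2. Perform $T$ steps of the following form.
   - Record $U$. Measure $y$ with $a=Ug_1/\sqrt q+Vg_2/\sqrt d$, where $g_1,g_2$ are fresh standard Gaussian vectors.
   - Multiply each $w(\Sigma)$ by $\sqrt{f_{a^\top\Sigma a}(y)}$.
   - Draw $\Sigma'$ with probability proportional to $w$. Apply the move that minimizes $\Phi_{\Sigma'}$.
3. Choose one of the $T$ recorded matrices $U$ uniformly at random. Put $W=[V,U]$ and $\widehat M=W^\top\mathsf{Est}(W,K^{-13})W$. Let the diagonal matrix $\Lambda$ hold the eigenvalues of $\widehat M$ that are at least $K^{-7}\operatorname{tr}(\widehat M)/d$, and let $O$ hold their orthonormal eigenvectors. If there are more than $p$ of them, set $V=WO\Lambda^{-1/2}$.
4. Set $w(\Sigma)=0$ whenever $\|V^\top\Sigma V-I\|>K^{-5}$.

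**Output:** $\mathsf{Est}(V,\varepsilon/3)$.

The algorithm declares failure if an operation is undefined or if $p<d$ after $R$ rounds. Its inputs are specified in Appendix A-B.

## IV. Statistical Theories

We first fix the parameter range and a more general class of receivers, and then state the guarantees.

### A. Assumptions

**Assumption 4.** *We have $d\ge d_0$ for an absolute constant $d_0$, together with $3d\le s\le d^2$, $\kappa\ge10^4$, $0<\varepsilon\le1/60$ and $n\ge1$.*

The diagonal alone has $d$ nonzero entries, so the restriction on $s$ is mild. No minimum signal strength is assumed, and $\kappa$ may be arbitrarily large.

**Definition 5.** An *$r$-channel scheme with $Q$ stages and $N$ snapshots* works as follows. At the start of each stage, using everything seen so far, it chooses a number of fresh snapshots and a matrix $F\in\mathbb R^{d\times r}$ for each of them. It then observes $F^\top x$ for each such snapshot $x$. It uses at most $N$ snapshots in total.

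Such a scheme can compute $r$ quadratic measurements from the same snapshots. Model (1) is a special case, with $r=1$, $Q=m$ and $N=mn$.

### B. Statistical Guarantees and Consequences

**Theorem 6** (Measurement Complexity)**.** *Under Assumptions 1 and 4,*

$$c\left(\frac{s\log\kappa}{\log(1+n/d)}+s+\frac{sd^2}{n\varepsilon^2}\right)\le m^*\le C\,\frac{s\log\kappa}{\log(1+n/d)}+C\left(s+\frac{sd^2}{n\varepsilon^2}\right)\log^2d.$$

*Algorithm 1 attains the upper bound. When it succeeds, its output is $s$-sparse and positive definite.*

*Remark 7.* The first term of the lower bound holds even when the support is known. The last term, at bounded $\kappa$, is the price of not knowing it. Indeed, an oracle could then measure each nonzero entry by polarization, using $O(s+s^2/(n\varepsilon^2))$ measurements. This does not conflict with [1], where the oracle uses the same random design and the nonzero entries are assumed to be large.

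The next result concerns the weaker goal

$$\tfrac12\Sigma^*\preceq\widehat\Sigma\preceq2\Sigma^*. \tag{3}$$

**Theorem 8** (Stages and Channels)**.** *Suppose that Assumption 4 holds, the snapshots are independent $\mathcal N(0,\Sigma^*)$ vectors, and $1\le r\le d/4$.*

*(a) Every $r$-channel scheme with $Q$ stages that achieves (3) with probability at least $2/3$ on $\mathcal C$ satisfies*

$$N\ge c\,\frac{sd}{r^2}\,Q\left[\left(\frac{\kappa}{5000}\right)^{1/Q}-1\right]\ge c\,\frac{sd}{r^2}\log\frac{\kappa}{5000}.$$

*(b) For every $Q\le e^d$, there is such a scheme with $N\le C\,d^3r^{-2}Q\,\kappa^{2/Q}$. It does not use sparsity, and it takes a number of arithmetic operations polynomial in $d$ and $N$.*

**Corollary 9.** *Under the same assumptions, the following hold.*

1. *For one-shot sketches, $c\,(sd\log\kappa+sd^2/\varepsilon^2)\le m^*\le C\,(sd\log\kappa+sd^2\log^2d/\varepsilon^2)$.*
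2. *Every non-adaptive design in (1) needs $mn\ge c\,sd\kappa$ to achieve (3).*
3. *If $s=d^2$ and $\lceil\log\kappa\rceil\le e^d$, the optimal number of snapshots for (3) is of order $d^3r^{-2}\log\kappa$. Any scheme of that order has $\Omega(\log\kappa)$ stages.*

The first statement is Theorem 6 with $n=1$, and the second is Theorem 8(a) with $Q=1$. The third follows from Theorem 8(a), from Theorem 8(b) with $Q=\lceil\log\kappa\rceil$, and from the fact that $(e^z-1)/z\to\infty$.

*Remark 10.* The upper bound in Theorem 6 uses sparsity only through the fact that $\mathcal C$ lies in at most $d^{2s}$ subspaces of dimension at most $s$. It therefore holds for every such family, including Toeplitz matrices and matrices that are sparse in a known basis.

## V. Conclusion and Discussion

We have characterized the number of quadratic measurements needed to estimate a sparse covariance matrix in relative error. With adaptive sensing, ill-conditioning adds a cost of order $s\log\kappa/\log(1+n/d)$. With a fixed number of stages, the number of snapshots is polynomial in $\kappa$.

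Several questions remain open. Algorithm 1 searches over an exponentially large set and has large constants, so it establishes a statistical limit and is not a practical method. Its analysis also uses the Gaussian likelihood. Finally, a factor $\log^2d$ remains in the part of Theorem 6 that is free of $\kappa$, and the exponent in Theorem 8 is located only between $1/Q$ and $2/Q$.

## Appendix A: Proof of Statistical Theory

Subsection A-A analyzes the components of Algorithm 1, and A-B proves the upper bound in Theorem 6. Subsection A-C introduces the hard instances and the Hardy inequality, and A-D proves Theorem 8. Subsection A-E proves the lower bound in Theorem 6. Standard facts are stated in Appendix B.

### A. Technical Lemmata

The first lemma combines the median-of-means method [18] with a small-ball argument [19].

**Lemma 11.** *Let $W$ be invertible and $0<\gamma<1$. There is a procedure $\mathsf{Est}(W,\gamma)$ that uses at most $Cs\log d\,(1+d^2/(n\gamma^2))$ measurements and returns a symmetric $s$-sparse matrix satisfying (2) with probability at least $1-e^{-s}$.*

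*Proof:* Put $M=W^\top\Sigma^*W$ and $\mu=\operatorname{tr}(M)/d$. Take $k=\lceil Cs\log d\rceil$ groups of $b$ measurements, with $a_i=Wg_i$ and $g_i$ standard Gaussian. For symmetric $H$, let $|H|^2=\mathbb E(g^\top Hg)^2$. Let $\mathcal D$ consist of the matrices $H=W^\top\Delta W$ with $\Delta$ symmetric and $2s$-sparse, and $|H|=1$. Define

$$Y_j(\Sigma)=\frac1b\sum_{i\in\text{group }j}(y_i-a_i^\top\Sigma a_i)\,g_ig_i^\top .$$

Given $g_i$, the noise $\eta_i$ is centered with variance $2(g_i^\top Mg_i)^2/n$. Also $|M|^2\le3d^2\mu^2$. By Lemma 18 and the Cauchy–Schwarz inequality, $\langle Y_j(\Sigma^*),H\rangle$ is centered with variance at most $Cd^2\mu^2/(nb)$ for $H\in\mathcal D$.

Put $\omega=1/288$ and $\zeta=C_1d\mu/\sqrt{nb}$, with $C_1$ large. The Chebyshev and Paley–Zygmund inequalities give

$$\mathbb P\left(|\langle Y_j(\Sigma^*),H\rangle|>\zeta\right)\le\omega/16,\qquad\mathbb P\left(|g^\top Hg|\ge1/2\right)\ge2\omega .$$

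The set $\mathcal D$ lies in at most $d^{4s}$ subspaces of dimension at most $2s$. By Lemma 20 and a union bound, with probability at least $1-e^{-s}$ every $H\in\mathcal D$ has the following properties:

- (i) at most $\omega k/8$ groups have $|\langle Y_j(\Sigma^*),H\rangle|>\zeta$;
- (ii) at least $\omega kb$ indices have $|g_i^\top Hg_i|\ge1/2$.

By (ii), at least $\omega k/2$ groups contain at least $\omega b/2$ such indices. In each of these groups the average of $(g_i^\top Hg_i)^2$ is at least $\omega/8$.

For an $s$-sparse symmetric $\Sigma$, let $\zeta(\Sigma)$ be the least threshold for which (i) holds for all $H\in\mathcal D$, with $\Sigma$ in place of $\Sigma^*$. Let $\widehat\Sigma$ minimize $\zeta(\cdot)$ to within $C_1\|W\|_{\mathsf F}^2/\sqrt{nb}$. This tolerance is at most $\zeta$ because $\Sigma^*\succeq I$. Hence $\zeta(\widehat\Sigma)\le2\zeta$.

If $\widehat\Sigma\ne\Sigma^*$, write $W^\top(\Sigma^*-\widehat\Sigma)W=zH$ with $z>0$ and $H\in\mathcal D$. One of the $\omega k/2$ groups above is exceptional for neither $\Sigma^*$ nor $\widehat\Sigma$. For that group,

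$$z\omega/8\le\langle Y_j(\widehat\Sigma)-Y_j(\Sigma^*),H\rangle\le3\zeta .$$

Since $\|H\|_{\mathsf F}\le1$, the choice $b=\lceil Cd^2/(n\gamma^2)\rceil$ gives (2). ∎

In the next three lemmas, $(V,U)$ is a frame, and both $\Sigma^*$ and the candidate $\Sigma'$ satisfy

$$\|V^\top\Sigma V-I\|\le K^{-5}. \tag{4}$$

Write $\Delta=\Sigma^*-\Sigma'$, $\sigma=\sigma_{\Sigma^*}(U)$, $\sigma'=\sigma_{\Sigma'}(U)$, $S=S_{\Sigma^*}(U)$ and

$$\beta^2=\tfrac1q\left(\|U^\top\Delta U\|_{\mathsf F}^2+\|V^\top\Delta U\|_{\mathsf F}^2\right).$$

Call $\Sigma'$ *accurate* if $\beta\le K^{-6}(2+\sigma+\sigma')$. Call the frame *good* if $\sigma\le K^2$ and at least $q/2$ eigenvalues of $S$ are at least $K^{-2}$.

We also use $B_*=-(V^\top\Sigma^*V)^{-1}V^\top\Sigma^*U$. Since $B_*^\top V^\top\Sigma^*VB_*=U^\top\Sigma^*U-S$, condition (4) gives

$$\|B_*\|_{\mathsf F}^2\le2q\sigma. \tag{5}$$

**Lemma 12.** *Draw $a$ as in Algorithm 1, and put $v=a^\top\Sigma^*a$ and $v'=a^\top\Sigma'a$. If $\Sigma'$ is inaccurate, then*

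$$\alpha(\Sigma'):=\mathbb E_a\int\sqrt{f_vf_{v'}}\le e^{-c_1L}$$

*for an absolute constant $c_1>0$.*

*Proof:* Let $z=2+\sigma+\sigma'$. By (4), $\mathbb E(v+v')\le2z$. By Lemma 18,

$$\mathbb E(v-v')^2\ge\frac{2\|U^\top\Delta U\|_{\mathsf F}^2}{q^2}+\frac{4\|V^\top\Delta U\|_{\mathsf F}^2}{qd}\ge\frac{\beta^2}d\ge\frac{z^2}{K^{12}d}.$$

Put $\xi=|v-v'|/(v+v')$ and $\lambda=n/(K^{12}d)$. For $u>0$, Markov's inequality and Lemma 18 give

$$\mathbb P(n\xi^2\le u^2\lambda)\le\mathbb P\left(v+v'>u^{-1/3}z\right)+\mathbb P\left(|v-v'|\le\frac{u^{2/3}z}{K^6\sqrt d}\right)\le Cu^{1/3}.$$

By Lemma 19, $\alpha\le\mathbb Ee^{-n\xi^2/4}$. A small constant $u$ gives $\alpha\le(1+e^{-c\lambda})/2$. The choice $u=\lambda^{-1/4}$ gives $\alpha\le C\lambda^{-1/12}+e^{-\sqrt\lambda/4}$. Using the first bound for bounded $\lambda$ and the second for large $\lambda$, we obtain $-\log\alpha\ge c\log(1+\lambda)$.

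If $K=6^4$, concavity gives $\log(1+\lambda)\ge K^{-12}L$. Otherwise $\lambda\ge\sqrt{n/d}$, so $\log(1+\lambda)\ge L/2$. ∎

**Lemma 13.** *Every move increases $\Phi_{\Sigma^*}$ by at most $11\log K$. If the frame is not good and $\Sigma'$ is accurate, the move minimizing $\Phi_{\Sigma'}$ decreases $\Phi_{\Sigma^*}$ by at least $\frac12\log K$.*

*Proof:* A subscript $+$ denotes the value after a move. We have $S_+=A^\top SA$. The triangle inequality and (4) give $\sqrt{\sigma_+}\le K(\sqrt\sigma+2K)$ and $\sqrt\sigma\le K\sqrt{\sigma_+}+2K$. Therefore

$$\frac{1+\sigma}{9K^2}\le1+\sigma_+\le9K^4(1+\sigma). \tag{6}$$

The potential thus increases by at most $2\log(9K^4)+2\log K\le11\log K$.

Suppose that the frame is not good. We claim that some move changes $\Phi_{\Sigma^*}$ by at most $2\log2-\log K$.

- If $\sigma>K^2$, take $B=0$ and $A=I/K$. Then $1+\sigma_+\le2\sigma/K^2$, so the change is at most $2\log2-2\log K$.
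- Otherwise, more than $q/2$ eigenvalues of $S$ are below $K^{-2}$. Take $B=B_*$, which is allowed by (5). Let $A$ act as $K$ on the corresponding eigenspace and as the identity on its orthogonal complement. Then $\sigma_+=\operatorname{tr}(ASA)/q\le\sigma+1$, and $\frac1q\log\det S$ increases by at least $\log K$.

Now let $\Sigma'$ be accurate. Since $|\sigma-\sigma'|\le\beta$, we have $\beta\le3K^{-6}(1+\sigma)$. For every move,

$$|\sigma_+-\sigma_+'|\le\frac{K^2}q\left\|(U+VB)^\top\Delta(U+VB)\right\|_*\le K^2\left(\beta+2\sqrt2K\beta+4K^{-3}\right)\le3K^3\beta+\frac4K .$$

By (6), this is at most $85(1+\sigma_+)/K\le(1+\sigma_+)/2$.

The log-determinant terms of $\Phi_{\Sigma'}$ and $\Phi_{\Sigma^*}$ change by the same amount under a move. Hence $\Phi_{\Sigma'}-\Phi_{\Sigma^*}$ varies by at most $2\log3$ over all moves. The chosen move therefore changes $\Phi_{\Sigma^*}$ by at most $2\log6-\log K\le-\frac12\log K$. ∎

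**Lemma 14.** *Suppose that the call to $\mathsf{Est}$ in line 3 satisfies (2). Then $\Sigma^*$ still satisfies (4) after that line. If the chosen frame is good, the new value of $q$ is at most $5q/8$.*

*Proof:* Let $M=W^\top\Sigma^*W$ and $\mu=\operatorname{tr}(M)/d$. Then $\|\widehat M-M\|\le K^{-13}\mu$ and $\operatorname{tr}(\widehat M)/d\in[\mu/2,2\mu]$. It follows that

$$\|\Lambda^{-1/2}O^\top MO\Lambda^{-1/2}-I\|\le2K^{-6}\le K^{-5},$$

which proves the first claim.

Let the frame be good, so that $\mu\le K^2$. By (5), at most $q/8$ singular values of $B_*$ exceed $4K$. There is therefore a subspace of $\mathbb R^q$, of dimension at least $3q/8$, on which $u^\top Su\ge K^{-2}\|u\|^2$ and $\|B_*u\|\le4K\|u\|$. For $u$ in this subspace and any $v\in\mathbb R^p$,

$$\binom vu^{\!\top}M\binom vu\ge\tfrac12\|v-B_*u\|^2+K^{-2}\|u\|^2,\qquad\|v\|^2+\|u\|^2\le2\|v-B_*u\|^2+33K^2\|u\|^2 .$$

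Thus at least $p+3q/8$ eigenvalues of $M$ are at least $1/(33K^4)\ge3K^{-7}\mu$. By Weyl's inequality, at least that many eigenvalues of $\widehat M$ pass the threshold in line 3. ∎

### B. Proof of the Upper Bound in Theorem 6

Let $\mathcal C_0\subset\mathcal C$ be a $\delta$-net in the entrywise maximum norm, with $\delta=(\kappa dn)^{-5}$. A volume argument on each support allows $|\mathcal C_0|\le d^{2s}(3\kappa/\delta)^s$. Hence $h:=\log|\mathcal C_0|\le Cs\log(\kappa dn)$. Take

$$R=\lceil4600\log d\rceil,\qquad T=\left\lceil\frac{h}{c_1L\log d}+\frac{8\log\kappa}{\log K}\right\rceil .$$

Assume first that $\Sigma^*\in\mathcal C_0$. For the analysis, stop the process as soon as a call to $\mathsf{Est}$ violates (2). This has probability at most $Re^{-s}\le0.05$. Until then, Lemma 14 ensures that $\Sigma^*$ has positive weight, and line 4 ensures that every candidate of positive weight satisfies (4).

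*Step 1: Few candidates drawn are inaccurate.* Let $Z=\sum_\Sigma w(\Sigma)/w(\Sigma^*)$. It starts at $e^h$, is always at least $1$, and cannot increase in line 4.

Number the steps of line 2 consecutively across all rounds. At step $t$, let $z_t$ be the factor by which $Z$ changes, let $\Sigma_t'$ be the candidate drawn, and let $\alpha_t\le1$ be the affinity of Lemma 12 for the recorded frame. Let $\bar w$ denote the normalized weights before the step. The candidate is drawn after the update, so

$$\mathbb E\left[\frac{z_t}{\alpha_t(\Sigma_t')}\,\middle|\,\text{past}\right]=\sum_\Sigma\frac{\bar w(\Sigma)}{\alpha_t(\Sigma)}\,\mathbb E_{a,y}\sqrt{\frac{f_{a^\top\Sigma a}(y)}{f_{a^\top\Sigma^*a}(y)}}=1 .$$

The product of these ratios is therefore a martingale of mean one, and the number of steps is bounded. Since $\prod_tz_t\ge e^{-h}$, we get $\mathbb E\prod_t\alpha_t(\Sigma_t')^{-1}\le e^h$. By Jensen's inequality and Lemma 12, the expected total number of inaccurate draws is at most

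$$h/(c_1L)\le T\log d .$$

*Step 2: Few rounds are needed.* At the start of a round, $\sigma\le1$. Moreover, $u^\top Su$ is the minimum over $v$ of $(Uu+Vv)^\top\Sigma^*(Uu+Vv)$, which is at least $\|u\|^2/\kappa$. So $\Phi_{\Sigma^*}\le2\log\kappa$ initially. At all times $\Phi_{\Sigma^*}\ge0$, because $\frac1q\log\det S\le\log\sigma$.

Let $b$ count the steps of the round at which the recorded frame is good or the draw is inaccurate. Lemma 13 gives

$$0\le2\log\kappa+11b\log K-\tfrac12(T-b)\log K .$$

Since $T\log K\ge8\log\kappa$, it follows that $b\ge T/46$.

The probability that line 3 selects a good frame equals the fraction of good frames in the round. By Lemma 14, a good frame is selected at most $3\log d+1$ times in total. If $R'$ is the number of rounds executed, Step 1 now gives

$$\mathbb ER'/46\le(3\log d+1)+\log d\le5\log d .$$

By Markov's inequality, $\mathbb P(R'=R)\le0.05$. So with probability at least $0.9$, the loop ends with $p=d$ and with (4) holding for $\Sigma^*$.

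*Step 3: Counting measurements.* By Lemma 11 and the definition of $K$, each call in line 3 costs at most $Cs\log d\,(1+d^2/n)$ measurements. Since $n\le d^2K^{26}$, we have $L\le C\log d\,\log K$. Also $\log^2d\le s$, $\log(dn)\le L+2\log d$ and $1/L\le2(1+d/n)$. These facts give

$$RT\le C\left(\frac hL+\frac{\log d\,\log\kappa}{\log K}+\log d\right)\le\frac{Cs\log\kappa}L+Cs\log d\left(1+\frac dn\right).$$

The loop thus uses $m_1\le Cs\log\kappa/L+Cs(1+d^2/n)\log^2d$ measurements.

*Step 4: General $\Sigma^*$.* Choose $\Sigma_0\in\mathcal C_0$ with $\|\Sigma^*-\Sigma_0\|\le d\delta$. By Lemma 19 and the chain rule, the laws of the loop under the two matrices have KL divergence at most $m_1nd^2\delta^2/2$. Since $m_1\le C(\kappa dn)^5$, their total variation distance is below $0.01$.

Hence, with probability at least $0.89$, the loop returns a square $V$ for which $\Sigma_0$ satisfies (4). Then $\|V^\top\Sigma^*V-I\|\le1/2$. With probability at least $1-e^{-s}$, the final call gives

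$$\mathcal L(\widehat\Sigma,\Sigma^*)\le2\|V^\top(\widehat\Sigma-\Sigma^*)V\|_{\mathsf F}\le\varepsilon .$$

It costs at most $Cs\log d\,(1+d^2/(n\varepsilon^2))$ measurements. ∎

### C. Hard Instances and a Matrix Hardy Inequality

From now on, let $q=\lfloor(s-d)/(2d)\rfloor$, $p=d-q$ and $\tau^2=16/\kappa$. Then $q\ge s/(6d)$ and $p>d/2$. For $\Theta\in\mathbb R^{p\times q}$, define

$$\Sigma_\Theta=\begin{pmatrix}I_p&\Theta\\\Theta^\top&\Theta^\top\Theta+\tau^2I_q\end{pmatrix}.$$

**Lemma 15.** *If $\|\Theta\|\le1$, then $4\tau^{-2}\Sigma_\Theta\in\mathcal C$. If one matrix $\widehat\Sigma$ satisfies (3) for both $\Sigma_\Theta$ and $\Sigma_{\Theta'}$, then $\|\Theta-\Theta'\|<2\tau$.*

*Proof:* There are at most $d+2dq\le s$ nonzero entries. The quadratic form of $\Sigma_\Theta$ at $(v,u)$ is $\|v+\Theta u\|^2+\tau^2\|u\|^2$. When $\|\Theta\|\le1$, the map $(v,u)\mapsto(v+\Theta u,u)$ and its inverse have norm at most $2$. The eigenvalues therefore lie in $[\tau^2/4,4]$.

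For the second claim, evaluate $\Sigma_{\Theta'}\preceq4\Sigma_\Theta$ at $(-\Theta u,u)$. This gives $\|(\Theta'-\Theta)u\|^2\le3\tau^2\|u\|^2$. ∎

The known factor $4\tau^{-2}$ only rescales the observations, so we drop it. For a smooth positive probability density $\rho$ on $\mathbb R^{p\times q}$, define the $q\times q$ information matrix

$$J(\rho)=\mathbb E_\rho\left[(\nabla\log\rho)^\top\nabla\log\rho\right].$$

When it is finite, it is positive definite, because a probability density cannot be constant along a direction.

The next lemma bounds the information in one snapshot by the information already in $\rho$. The bound does not depend on $\tau$, on the sensing matrix or on the shape of $\rho$.

**Lemma 16.** *Let $F\in\mathbb R^{d\times r}$ with $r<p-1$. Let $\ell_\Theta$ be the log-likelihood of $F^\top x$ for $x\sim\mathcal N(0,\Sigma_\Theta)$, and put $\mathcal I(\Theta)=\mathbb E[(\nabla\ell_\Theta)^\top\nabla\ell_\Theta]$. If $J=J(\rho)$ is finite, then*

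$$\operatorname{tr}\left(J^{-1}\,\mathbb E_\rho\mathcal I\right)\le\frac{r(r+1)}{(p-r-1)^2}.$$

*Proof:* The bound increases with $r$, so we may assume that $F$ has full column rank. Let $F_1$ and $F_2$ be its first $p$ and last $q$ rows. Put

$$E=F_1+\Theta F_2,\qquad\Gamma=E^\top E+\tau^2F_2^\top F_2,\qquad G=F_2\Gamma^{-1}F_2^\top,\qquad X=E\Gamma^{-1}F_2^\top .$$

Here $\Gamma\succ0$ is the covariance of $F^\top x$, and $X^\top X\preceq G\preceq\tau^{-2}I$.

With $g=\Gamma^{-1/2}F^\top x$, differentiation gives

$$\nabla\ell_\Theta=E\,\Gamma^{-1/2}(gg^\top-I)\Gamma^{-1/2}F_2^\top .$$

Since $E^\top E\preceq\Gamma$ and $\mathbb E(gg^\top-I)^2=(r+1)I$, we obtain

$$\mathcal I(\Theta)\preceq(r+1)G. \tag{7}$$

Let $\Pi=E\Gamma^{-1}E^\top$, so that $0\preceq\Pi\preceq I$ and $\operatorname{tr}\Pi\le r$. The differential of $X$ is

$$\mathrm dX=(I-\Pi)\,\mathrm d\Theta\,G-X\,\mathrm d\Theta^\top X .$$

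Define $D_{jk}=\sum_i\partial X_{ik}/\partial\Theta_{ij}$ and $b=p-r-1$. Then

$$D=(p-\operatorname{tr}\Pi)\,G-X^\top X\succeq bG .$$

The field $X$ and its first derivatives are bounded, and $\nabla\rho$ is integrable. Integration by parts therefore gives $\mathbb E_\rho[(\nabla\log\rho)^\top X]=-\mathbb E_\rho D$. Consequently,

$$0\preceq\mathbb E_\rho\left[(\nabla\log\rho+bX)^\top(\nabla\log\rho+bX)\right]=J-2b\,\mathbb E_\rho D+b^2\,\mathbb E_\rho X^\top X\preceq J-b^2\,\mathbb E_\rho G .$$

This is a matrix form of Hardy's inequality.

The range of $G$ lies in that of $F_2$ for every $\Theta$, so $\mathbb E_\rho G$ has rank at most $r$. Thus $J^{-1/2}(\mathbb E_\rho G)J^{-1/2}$ has at most $r$ nonzero eigenvalues, each at most $b^{-2}$. Combining this with (7) proves the lemma. ∎

### D. Proof of Theorem 8

*Part (a).* Give $\Theta$ independent $\mathcal N(0,1/(9p))$ entries. Then $\|\Theta\|\le1$ with probability at least $1-e^{-p/2}$. The scheme therefore achieves (3) with probability at least $1/2$ under this prior.

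Let $\rho_j$ be the posterior after stage $j$, and put $J_j=J(\rho_j)$, so that $J_0=9p^2I$. Let $N_j$ be the number of snapshots in stage $j$. Include the scheme's randomness in the past, so that $N_j$ and the sensing matrices are fixed at the start of the stage.

The gradient $\nabla\log\rho_j$ is $\nabla\log\rho_{j-1}$ plus the scores of the new snapshots. Given $\Theta$ and the past, these scores are independent and centered. Hence

$$\mathbb E[J_j\mid\text{past}]=J_{j-1}+\sum_{l=1}^{N_j}\mathbb E_{\rho_{j-1}}\mathcal I_l .$$

By (7), every $J_j$ is almost surely finite. The arithmetic–geometric mean inequality gives

$$(\det J_j)^{1/q}\le(\det J_{j-1})^{1/q}\,\tfrac1q\operatorname{tr}(J_{j-1}^{-1}J_j).$$

Put $\nu=r(r+1)/(q(p-r-1)^2)$. By Lemma 16, $(\det J_j)^{1/q}/\prod_{i\le j}(1+\nu N_i)$ is a supermartingale. Since $\sum_iN_i\le N$,

$$\mathbb E(\det J_Q)^{1/q}\le9p^2(1+\nu N/Q)^Q. \tag{8}$$

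We now convert (8) into a bound on the success probability. Let $k=pq$. For any measurable set $\mathcal A$, Hölder's inequality and Lemma 21, applied to $\sqrt\rho$, give

$$\rho(\mathcal A)\le\operatorname{vol}(\mathcal A)^{2/k}\,\frac{\operatorname{tr}J(\rho)}{4k}.$$

The substitution $\Theta\mapsto\Theta H$ with $\det H=1$ preserves volume and changes $J$ to $H^{-1}JH^{-\top}$. Taking $H$ proportional to $J^{1/2}$ gives

$$\rho(\mathcal A)\le\operatorname{vol}(\mathcal A)^{2/k}\,\frac{(\det J(\rho))^{1/q}}{4p}. \tag{9}$$

Let $\mathcal A$ be the set of $\Theta$ for which the output satisfies (3). By Lemma 15, it lies in a Frobenius ball of radius $2\tau\sqrt q$. The unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$, so $\operatorname{vol}(\mathcal A)^{2/k}\le8\pi e\tau^2/p$. By (8) and (9),

$$\frac12\le\mathbb E\rho_Q(\mathcal A)\le\frac{288\pi e}\kappa\left(1+\frac{\nu N}Q\right)^Q .$$

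Finally, $576\pi e<5000$ and $1/\nu\ge c\,sd/r^2$. Rearranging proves the first inequality of (a), and $e^z-1\ge z$ gives the second.

*Part (b).* We use recursive preconditioning as in [10]. Set $\gamma=\kappa^{-1/Q}/8$ and $P_0=\kappa I$. Given $P_j\succeq\Sigma^*$, the vector $\tilde x=P_j^{-1/2}x$ has covariance $M\preceq I$. We estimate $M$ as follows.

- If $r\ge2$, divide the coordinates into $O(d/r)$ blocks of size at most $r/2$. For each unordered pair of blocks, including equal ones, compute the sample cross-covariance from $b$ fresh snapshots.
- If $r=1$, use blocks of size one. Estimate $M_{ik}$ by averaging $[(\tilde x_i+\tilde x_k)^2-(\tilde x_i'-\tilde x_k')^2]/4$ over $b$ fresh pairs of snapshots.

For a unit vector $u$ with blocks $u_I$, the quantity $b\,u^\top(\widehat M-M)u$ is a sum of independent centered variables. There are $b$ of them for each pair $I,I'$, with sub-exponential norm at most $C\|u_I\|\|u_{I'}\|$. Bernstein's inequality and a $1/4$-net of the sphere [22] give

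$$\mathbb P(\|\widehat M-M\|>\gamma)\le2\cdot9^de^{-cb\gamma^2}\le e^{-2d}$$

for $b=\lceil Cd/\gamma^2\rceil$.

Put $P_{j+1}=P_j^{1/2}(\widehat M+\gamma I)P_j^{1/2}$. Outside this event, $\Sigma^*\preceq P_{j+1}\preceq\Sigma^*+2\gamma P_j$. So with probability at least $1-Qe^{-2d}\ge2/3$,

$$\Sigma^*\preceq P_Q\preceq\tfrac43\Sigma^*+4^{-Q}I\preceq2\Sigma^* .$$

The scheme uses $O(Qb\,d^2/r^2)$ snapshots, as claimed. ∎

### E. Proof of the Lower Bound in Theorem 6

For long integration times we need a different bound on the information.

**Lemma 17.** *Let $\Sigma\succ0$ be random, with $\operatorname{tr}\Sigma-\log\det\Sigma-d\le D_0$ almost surely. For every adaptive scheme and every $\lambda\ge1$, the mutual information between $\Sigma$ and the record of $m$ measurements is at most*

$$\lambda D_0+m\left[\tfrac12+\log\left(1+10\sqrt{n/\lambda}\right)\right].$$

*Proof:* Condition on the scheme's randomness. Put $\varphi(z)=e^z-1-z$, $\theta=n^{-1/2}$ and $P_0=I$. At time $t$, let

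$$z_t=\log\frac{a_t^\top\Sigma a_t}{a_t^\top P_{t-1}a_t},$$

and let $k_t$ be $z_t/\theta$ rounded toward zero. Define

$$P_t=P_{t-1}+(e^{\theta k_t}-1)\frac{P_{t-1}a_ta_t^\top P_{t-1}}{a_t^\top P_{t-1}a_t}.$$

Then $P_t\succ0$. The update multiplies both the determinant and the quadratic form at $a_t$ by $e^{\theta k_t}$.

Let $D(P)=\operatorname{tr}(P^{-1}\Sigma)-\log\det(P^{-1}\Sigma)-d$, which is nonnegative. By the Sherman–Morrison formula,

$$D(P_{t-1})-D(P_t)=e^{z_t}(1-e^{-\theta k_t})-\theta k_t\ge\varphi(\theta k_t),$$

because $\theta k_t$ lies between $0$ and $z_t$. Summing gives $\sum_t\varphi(\theta k_t)\le D_0$.

Add the integers $k_t$ to the record, which can only increase the information. Define a reference law for this enlarged record. Under it, $k_t=k$ with probability $e^{-\lambda\varphi(\theta k)}/Z_0$, and then $y_t$ has density $f_{a_t^\top P_ta_t}$. This law does not depend on $\Sigma$.

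The function $e^{-\lambda\varphi}$ is unimodal with its maximum at zero, and $\varphi(z)\ge\frac13\min(z^2,|z|)$. Therefore

$$Z_0\le1+\theta^{-1}\int e^{-\lambda\varphi(z)}\,\mathrm dz\le1+10\sqrt{n/\lambda}.$$

By the chain rule and Lemma 19, the divergence from the true law given $\Sigma$ to the reference law is

$$\mathbb E\sum_t\left[\log Z_0+\lambda\varphi(\theta k_t)+\tfrac n2\varphi(z_t-\theta k_t)\right]\le m\log Z_0+\lambda D_0+\frac m2 .$$

Here we used $|z_t-\theta k_t|\le\theta$ and $\varphi(z)\le z^2$ for $|z|\le1$. The average of this divergence over $\Sigma$ bounds the mutual information. ∎

It suffices to prove each of the three terms in Theorem 6 separately.

*The term $s\log\kappa/L$.* A loss of at most $\varepsilon$ implies (3). If $n\le d$, then $L\ge n/(2d)$, and Theorem 8(a) with $r=1$ and $N=mn$ gives the claim.

Let $n>d$. Take a maximal $2\tau$-separated subset $\mathcal P$ of $\{\|\Theta\|\le1\}$ in operator norm. A volume comparison gives

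$$\log|\mathcal P|\ge pq\log\frac1{2\tau}\ge\frac{pq}4\log\kappa .$$

Let $\Theta$ be uniform on $\mathcal P$. By Lemma 15, the scheme identifies $\Theta$ with probability at least $2/3$. By Fano's inequality, the mutual information is at least $\frac23\log|\mathcal P|-\log2\ge\frac{pq}8\log\kappa$.

On the other hand,

$$\operatorname{tr}\Sigma_\Theta-\log\det\Sigma_\Theta-d=\|\Theta\|_{\mathsf F}^2+q\tau^2-q+q\log(\kappa/16)\le q\log\kappa .$$

Lemma 17 with $\lambda=p/16$ now gives

$$\frac{pq}{16}\log\kappa\le m\left[\tfrac12+\log\left(1+40\sqrt{n/p}\right)\right]\le CmL .$$

Since $pq\ge s/12$, the claim follows.

For the other two terms, put $k=\lfloor(s-d)/2\rfloor$, so that $s/4\le k\le\binom d2$. We use matrices with $I\preceq\Sigma\preceq3I$. For these, $\mathcal L\le\varepsilon$ implies $\|\widehat\Sigma-\Sigma\|_{\mathsf F}\le3\varepsilon$.

*The term $sd^2/(n\varepsilon^2)$.* This argument adapts [9]. Form $k$ disjoint groups of $b=\lfloor\binom d2/k\rfloor$ off-diagonal pairs, so that $kb\ge d^2/8$. Start from $2I$. Independently in each group, with probability $1/2$, set one uniformly chosen symmetric pair of entries to $\theta=40\varepsilon/\sqrt k$. The perturbation has Frobenius norm at most $1$, so the matrix lies in $\mathcal C$.

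Declare a group occupied if one of its entries in $\widehat\Sigma$ exceeds $\theta/2$. When the scheme succeeds, at most $36\varepsilon^2/\theta^2$ groups are misclassified. The expected fraction misclassified is thus at most $\frac13+\frac23\cdot\frac{36}{1600}\le0.35$.

Let $\mathbb P_{j,0}$ and $\mathbb P_{j,1}$ be the laws of the record given that group $j$ is empty or occupied. By the preceding bound, their total variation distance averages at least $0.3$ over $j$.

Normalize $\|a_t\|=1$. Convexity of the divergence, the chain rule and Lemma 19 give

$$\mathrm{KL}(\mathbb P_{j,0}\,\|\,\mathbb P_{j,1})\le\frac{2n\theta^2}b\,\mathbb E_{j,0}\sum_t\ \sum_{\{i,i'\}\in\text{group }j}a_{t,i}^2a_{t,i'}^2 .$$

For nonnegative variables, $\mathbb E_{j,0}$ is at most twice the unconditional expectation. Since $\sum_{i<i'}a_{t,i}^2a_{t,i'}^2\le1/2$, these divergences sum to at most $2mn\theta^2/b$. The inequalities of Pinsker and Jensen give $0.09\le mn\theta^2/(kb)$. Hence $mn\ge c\,sd^2/\varepsilon^2$.

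*The term $s$.* Fix $k$ off-diagonal pairs of $2I$ and give them independent $\mathcal N(0,1/(8k))$ values. With probability at least $0.9$, the perturbation has Frobenius norm at most $1$.

Reveal the exact values $a_t^\top\Sigma a_t$. The scheme can simulate its measurements from them, and it may act arbitrarily if a value is not positive. It then estimates the $k$ entries to Euclidean accuracy $3\varepsilon$ with probability at least $0.6$.

Suppose that $m\le k/2$. After $m$ adaptive linear observations, the posterior is Gaussian on an affine subspace of dimension $j\ge k/2$, with variance $1/(8k)$ in each direction. By Anderson's inequality, every ball of radius $3\varepsilon$ has posterior mass at most $\mathbb P(\chi_j^2\le144\varepsilon^2j)\le1/2$. This is a contradiction, so $m>k/2\ge s/8$. ∎

## Appendix B: Preliminary Lemmas

**Lemma 18** ([20], [21])**.** *Let $H\ne0$ be symmetric, let $g$ be standard Gaussian, and put $Y=g^\top Hg$. Then*

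$$\mathbb EY^2=2\|H\|_{\mathsf F}^2+(\operatorname{tr}H)^2,\qquad\mathbb EY^4\le81(\mathbb EY^2)^2,$$

*and $\mathbb P\left(|Y|\le u\sqrt{\mathbb EY^2}\right)\le C\sqrt u$ for every $u>0$.*

**Lemma 19.** *For $v,v'>0$,*

$$\mathrm{KL}(f_v\|f_{v'})=\frac n2\left(\frac v{v'}-1-\log\frac v{v'}\right)\le\frac{n(v-v')^2}{2vv'},\qquad\int\sqrt{f_vf_{v'}}=\left(1-\frac{(v-v')^2}{(v+v')^2}\right)^{n/4}.$$

*Proof:* Both identities follow by integrating gamma densities. The inequality uses $\log u\ge1-1/u$. ∎

**Lemma 20** (Vapnik–Chervonenkis; see [22, Ch. 8])**.** *Let $Y_1,\ldots,Y_k$ be independent copies of a random vector $Y$, let $\mathcal V$ be a subspace of dimension $j\ge1$, and fix $\zeta$. For $u\ge1$, with probability at least $1-e^{-u}$,*

$$\sup_{H\in\mathcal V}\left|\frac1k\sum_{i=1}^k\mathbf 1\{|\langle Y_i,H\rangle|>\zeta\}-\mathbb P\left(|\langle Y,H\rangle|>\zeta\right)\right|\le C\sqrt{\frac{j+u}k}.$$

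*The same bound holds with $\ge\zeta$ in place of $>\zeta$.*

**Lemma 21** (Sobolev inequality [23])**.** *If $k\ge3$ and $\psi\in H^1(\mathbb R^k)$, then*

$$\|\psi\|_{L^{2k/(k-2)}}^2\le\frac1{\pi k(k-2)}\left(\frac{\Gamma(k)}{\Gamma(k/2)}\right)^{2/k}\|\nabla\psi\|_{L^2}^2\le\frac1k\|\nabla\psi\|_{L^2}^2,$$

*where $\Gamma$ denotes the gamma function.*
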